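\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}

\title{A Universal Law of Data Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iurada, Bombari, Tommasi and Mondelli proposed that a model with $p$ parameters reveals its $n$ training samples of dimension $d$ once $p\gg dn$. They studied this law for random features and suggested that it is tied to adversarial robustness. We prove a law of data reconstruction for \emph{every} real-analytic feature map, with no assumption of randomness, width or symmetry. The threshold is a capacity $n_*$: the smallest ratio between the size of a group of parameters and the number of directions of a sample that only this group sees. If $n\le n_*-2d$, the trained weights almost surely determine the whole training set up to exact symmetries of the features, unless the features have an additive structure that lets samples trade parts. If $n>n_*$, no sample can be recovered exactly. We also prove the connection with robustness. The number $1/n_*$ equals the optimal mean squared sensitivity of the model. Moreover, a model class that attains a fraction $\rho$ of the best possible margin on $N\gg n+d$ random labels reveals about $\rho^2d$ nonlinear coordinates of every training sample.
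\end{abstract}

\section{Introduction}

\begin{center}
\emph{Which models give away their training data?}
\end{center}

Training images can be recovered from the weights of a neural network \cite{haim}. Iurada et al.\ \cite{ibtm} proposed that this becomes possible when the number of parameters $p$ exceeds $dn$, the number of entries of the dataset. Their experiments show this threshold for random features, residual networks and transformers. Their theorems treat random features, assume that the span of the training features is known, and guarantee that no sample is missed when $n=2$. They leave open whether all global minimizers of their reconstruction loss, which uses only the weights, are permutations of the training set. They also point out that $dn$ is the threshold in the law of robustness \cite{bln,bs}, and suggest that the two phenomena are connected.

The law of robustness holds for essentially every architecture. Guarantees for reconstruction, in contrast, have been proved one architecture at a time, usually through a wide layer of random or generic neurons. A pretrained feature map is a single fixed function, with shared weights and no useful independence. In that generality even the statement of the law is unclear. If all but a few features ignore some pixel, then no value of $p$ allows this pixel to be recovered in every sample.

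We show that such bottlenecks are essentially the only obstruction. Apart from a window of $2d$ samples and one explicit family of exceptions,
\begin{center}
\emph{the weights determine the training set exactly when every group of parameters\\ has at least $n$ members for each direction of a sample that it alone sees.}
\end{center}
For the group of all parameters this condition is $p\ge dn$. Our contributions are as follows.

\begin{itemize}[leftmargin=*]
\item Theorem \ref{thm:law} proves this law for every analytic feature map and every data distribution with a density. Below the threshold, every global minimizer of the loss of \cite{ibtm} is a permutation of the training set. Above it, no estimator recovers a single sample exactly.

\item Theorem \ref{thm:partial} needs no condition on bottlenecks. Once a fixed set of at most $d(n+2d)$ feature directions is discarded, the weights determine the contribution of each sample, up to finitely many ways of trading parts.

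\item Theorems \ref{thm:sens} and \ref{thm:robust} establish the connection with robustness. The first identifies the threshold with an inverse sensitivity. The second shows that a class able to fit noisy labels smoothly must expose a constant fraction of the coordinates of each sample.

\item Corollary \ref{cor:trained} extends reconstruction to analytic networks of any architecture in which all layers are trained, with weight decay towards the initialization.
\end{itemize}

These are statements about the information contained in exact weights. We do not give an efficient algorithm or a uniform bound on the precision required.

\section{Related work}

\paragraph{Data reconstruction.} Recovery guarantees are known at infinite width \cite{loo}, for random features \cite{ibtm,tmmc}, for kernel machines queried at generic points \cite{barzilai}, and for two-layer polynomial networks \cite{shen}. The closest result is due to Tansley and Cartis \cite{tc}. They prove identifiability for analytic two-layer networks trained with anchored weight decay once the width is of order $dn$, and give a related result for deep fully connected networks. Their proofs count equations at generic neurons, so they do not apply to an arbitrary fixed feature map. Corollary \ref{cor:trained} borrows their idea of transferring genericity from the initialization to a stationary point.

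\paragraph{Robustness.} Bubeck and Sellke \cite{bs}, following \cite{bln}, showed that fitting $N$ noisy labels smoothly takes about $dN$ parameters. Bombari et al.\ \cite{bkm} studied when this suffices, using sensitivity at test points. A trade-off between robustness and resistance to reconstruction has been reported empirically \cite{torp}. We know of no earlier theorem deriving reconstruction from robustness for general features. Theorem \ref{thm:sens} uses a scaling argument in the tradition of \cite{tyler,forster,bcct}. Theorem \ref{thm:robust} uses a spherical form of the Maurey--Pisier argument \cite{pisier}.

\paragraph{Secant varieties.} For polynomial features, reconstruction is the identifiability problem for secant varieties, whose basic tool is Terracini's lemma \cite{terracini}. The first half of our Lemma \ref{lem:stat} is the stationarity argument of \AA dlandsvik \cite{adlandsvik} and of Blomenhofer and Casarotti \cite{bc}. The latter obtain local identifiability for $n\le p/d-d$ when the variety is invariant under an irreducible group action. Local identifiability can be made global through contact loci \cite{bbc,cm}, and the second half of that lemma follows this line of thought. Massarenti and Mella \cite{mm} need only one extra sample for this step, which is sharper than our window where their theorem applies. They assume an algebraic variety with non-degenerate Gauss map, and show by example that this hypothesis cannot simply be dropped. We use neither algebraicity, nor symmetry, nor a condition on the Gauss map. The new step is Lemma \ref{lem:commute}, which shows that the mechanism behind their example is the only possible one in our range.

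\section{Problem setup}

\paragraph{Notation.} For a subspace $K\subseteq\R^p$, let $P_K$ be the orthogonal projector onto $K$, and let $P_K^\perp=I-P_K$. We write $D$ for the differential and $\im$ for the image. A property is \emph{generic} if it holds on an open set whose complement is Lebesgue-null.

The model is $f(x,\theta)=\varphi(x)^\top\theta$, with feature map $\varphi:\X\to\R^p$. The training set is $X=(x_1,\dots,x_n)$, with labels $Y\in\R^n$. Let $\Phi$ have rows $\varphi(x_i)^\top$. Training on the square loss with ridge penalty $\lambda\ge0$ gives
\begin{equation}\label{eq:theta}
\theta^*=\sum_{i=1}^n\alpha_i\varphi(x_i),\qquad \alpha=(\Phi\Phi^\top+\lambda I)^{-1}Y .
\end{equation}
When $\lambda=0$ we take $n\le p$, and $\theta^*$ is the limit of gradient descent started at zero. The reconstruction loss of \cite{ibtm} is
\begin{equation}\label{eq:loss}
\mathcal L(\hat X)=\min_{\hat\alpha\in\R^n}\Big\|\theta^*-\sum_{j=1}^n\hat\alpha_j\varphi(\hat x_j)\Big\|^2,\qquad \hat X\in\X^n .
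\end{equation}
Its minimum is zero. Write $x\sim x'$ if $\varphi(x)$ and $\varphi(x')$ are non-zero and proportional. Such inputs cannot be told apart, as in the sign ambiguity noted in \cite{ibtm}. If $\varphi$ is injective and has a non-zero constant coordinate, then $\sim$ is equality.

\begin{assumption}[Features]\label{ass:feat}
$\X$ is a connected real-analytic manifold of dimension $d-1$. The map $\varphi$ is real-analytic, and its $p\ge2$ coordinates are linearly independent.
\end{assumption}

A labeled sample thus consists of $d$ numbers, and $\X$ may be a sphere in $\R^d$ as in \cite{ibtm}. The assumption allows networks of any depth, with any weights, built from linear layers, convolutions, softmax attention, regularized layer normalization, and activations such as GELU or $\tanh$. Linear independence can always be arranged by passing to the span of the features.

\begin{assumption}[Data]\label{ass:data}
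The pair $(X,Y)$ has a density on $\X^n\times\R^n$.
\end{assumption}

The samples need not be independent or well separated. For $n\le p$, discrete labels are also covered if training starts from, and is regularized towards, a known independent point $\theta_0$ with a density. In that case $\theta^*-\theta_0$ and $Y-\Phi\theta_0$ replace $\theta^*$ and $Y$.

Perturbing a sample moves its contribution $\alpha\varphi(x)$ within the space
\[
T_x=\R\,\varphi(x)+\im D\varphi(x),\qquad \dim T_x\le d .
\]
For a subspace $K\subseteq\R^p$, let $j(K)$ be the generic value of $\dim(K\cap T_x)$. It counts the directions of a sample that affect only the parameters in $K$.

\begin{definition}[Capacity]
The reconstruction capacity of $\varphi$ is
\begin{equation}\label{eq:cap}
n_*=\min\Big\{\frac{\dim K}{j(K)}\;:\;K\subseteq\R^p,\ j(K)\ge1\Big\}.
\end{equation}
\end{definition}

If $\dim T_x=d$ generically, then $K=\R^p$ gives $n_*\le p/d$. The gap can be large: if all but $k$ features ignore the same $j$ input coordinates, then $n_*\le k/j$.

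\begin{definition}[Additive features]\label{def:add}
Let $g(\alpha,x)=\alpha\varphi(x)$. We call $\varphi$ additive if, on some non-empty open subset of $\R\times\X$, we can write $g=g_1+g_2$ with $g_1,g_2$ analytic and
\[
0\ne g_1\in\im Dg_1,\qquad 0\ne g_2\in\im Dg_2,\qquad \im Dg=\im Dg_1\oplus\im Dg_2 .
\]
\end{definition}

This means that the contribution of a sample has two parts that can be moved and rescaled independently. An example is $\varphi(a,b,t)=(\varphi_1(a),t\varphi_2(b))$. Here two samples can swap their $b$-parts and adjust $t$ without changing the weights.

\section{Main results}

Assumptions \ref{ass:feat} and \ref{ass:data} are in force throughout this section.

\begin{theorem}[Universal law]\label{thm:law}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $n\le n_*-2d$, and suppose that $\varphi$ is not additive. Almost surely, for every global minimizer $\hat X$ of $\mathcal L$, there is a permutation $\pi$ with $\hat x_{\pi(i)}\sim x_i$ for all $i$.
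\item Let $n>n_*$. For every measurable estimator $\hat x:\R^p\to\X$, almost surely $\hat x(\theta^*)\not\sim x_i$ for all $i$.
\end{enumerate}
\end{theorem}

For non-additive features with $n_*\gg d$, exact recovery therefore goes from all samples to none at $n=(1+o(1))\,n_*$. The full proof is in Appendix \ref{app:law}.

\emph{Proof sketch.} If $n\,j(K)>\dim K$, the spaces $K\cap T_{x_i}$ are dependent. Samples can then move without moving the weights, which gives (b).

For (a), add generic samples one at a time. Track how much of $T_x$, and how much of the curvature at $x$, is absorbed by their tangent spaces. These are two non-decreasing integers in $[0,d]$, so within any $2d+1$ steps there is one at which both stall. At that step the absorbed directions do not depend on the added samples. Those in $T_x$ span a bottleneck $K$, which must be zero below capacity.

Two decompositions of $\theta^*$ now give two product structures on the manifold of possible weights, and so two families of projectors on its tangent space. The information on curvature lets us differentiate through products of these projectors, and this forces them to commute. The two decompositions then have a common refinement. A non-trivial refinement is an additive splitting.

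The exception in (a) is necessary, and a single nondegenerate critical point rules it out.

\begin{proposition}\label{prop:add}
If $\varphi$ is additive and $2\le n\le n_*-2d$, the conclusion of Theorem \ref{thm:law}(a) fails on a set of datasets of positive Lebesgue measure. On the other hand, suppose that at one point $x$ with $\dim T_x=d$, some $f(\cdot,\theta)$ has zero value, zero gradient and a non-singular Hessian. Then $\varphi$ is not additive.
\end{proposition}

Beyond capacity, a model may still expose part of every sample. The next result holds for all $n$.

\begin{theorem}[Partial reconstruction]\label{thm:partial}
There is a subspace $K$, depending only on $\varphi$ and $n$, with
\[
\dim K\le d(n+2d),
\]
such that $\psi=P_K^\perp\varphi$ almost surely has the following property. The weights determine a list of at most $dn$ linearly independent vectors. Whenever $\theta^*=\sum_{j\le n}\hat\alpha_j\varphi(\hat x_j)$, the vectors $\hat\alpha_j\psi(\hat x_j)$ arise by splitting this list into $n$ groups and summing each group. If $\psi$ is neither zero nor additive, the list consists of the $n$ vectors $\alpha_i\psi(x_i)$, and each group has one element.
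\end{theorem}

For whitened features, $\E\|\varphi-\psi\|^2/\E\|\varphi\|^2\le d(n+2d)/p$. In this sense, when $n\ge d$, the condition $p\gg dn$ exposes almost all of each feature vector for every analytic architecture, up to trading parts. The choice of $K$ is also lossless for all but at most $2d$ values of $n$. For such $n$, Lemma \ref{lem:stat} gives $K\subseteq\sum_{l\ne i}T_{x_l}$. Any first-order change of a sample that fixes $\alpha_i\psi(x_i)$ can then be cancelled by the other samples.

\paragraph{From robustness to reconstruction.} Fix any distribution on $\X$ with a density, and define the \emph{sensitivity}
\[
\kappa(\varphi)=\max_{\|\theta\|=1}\E\|P_{T_x}\theta\|^2=\big\|\E P_{T_x}\big\|_{\rm op}.
\]
When $\|\varphi\|\equiv1$, the quantity $\|P_{T_x}\theta\|^2$ equals $f(x,\theta)^2$ plus the squared slope of $f$ in the worst input direction, with perturbations measured in feature space.

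\begin{theorem}[Capacity is inverse sensitivity]\label{thm:sens}
With the infimum taken over invertible $p\times p$ matrices $A$,
\[
\frac1{n_*}=\inf_A\kappa(A\varphi).
\]
\end{theorem}

In particular, $n\le1/\kappa(\varphi)-2d$ certifies the capacity condition of Theorem \ref{thm:law}(a). This certificate is one spectral norm, and it can be estimated without the training data. The proof is in Appendix \ref{app:sens}.

We next turn to robustness in the sense of \cite{bln,bs}. Let $\X$ be the unit sphere in $\R^d$, and let $\mathcal F$ be the set of models $f(\cdot,\theta)$ that are $1$-Lipschitz for the geodesic distance. For independent uniform points $x_1^\pm,\dots,x_N^\pm$, set
\[
\rho_N=\frac1{\ell}\,\E\sup_{f\in\mathcal F}\frac1N\sum_{i=1}^N\big(f(x_i^+)-f(x_i^-)\big),\qquad \ell^2=\E\operatorname{dist}(x_1^+,x_1^-)^2 .
\]
Then $\rho_N\in[0,1]$ is the normalized margin of the class on random labels. Suppose that, with probability at least $1/2$, some $L$-Lipschitz model fits the labels $\pm1$ with mean squared error at most $1-\epsilon$. Expanding the square and using $\ell\le\pi$ gives $\rho_N\ge\epsilon/(2\pi L)$.

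\begin{theorem}[Robustness forces reconstruction]\label{thm:robust}
Let $\X$ be the unit sphere and let $\psi$ be as in Theorem \ref{thm:partial}. Let $r$ be the generic rank of $\psi/\|\psi\|$, with $r=0$ if $\psi\equiv0$. For every $N$,
\[
r\;\ge\;\rho_N^2\,(d-1)-1-\frac{d(n+2d)}{N}.
\]
\end{theorem}

Here $r$ is the number of independent nonlinear coordinates of each sample recovered in Theorem \ref{thm:partial}. So a class that smoothly fits $N\gg n+d$ noisy labels reveals a constant fraction of the coordinates of every training input. If its margin is asymptotically optimal, this fraction tends to one as $d$ grows. The training data themselves need not be uniform.

\emph{Proof sketch.} The margin is an integral of input gradients along geodesics with random directions. The gradients at $N$ points range over a space of dimension at most $\dim K+N(r+1)$. Random directions correlate with such a space only in proportion to its dimension. Appendix \ref{app:robust} gives the details.

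\begin{remark}[A window of order $d$ is needed]
Take $\varphi(x)=xx^\top$ on the unit sphere. For symmetric $M$ we have $\|P_{T_x}M\|_F^2\le2\|Mx\|^2$. Hence $\kappa\le2/d$ under the uniform measure, and $n_*\ge d/2$. The model $1-(e_1^\top x)^2$ passes the test in Proposition \ref{prop:add}. Yet reconstruction fails at $n=2$, because a symmetric matrix of rank two has a continuum of decompositions.
\end{remark}

\begin{remark}[Piecewise linear features behave differently]
Take the $p$ hat functions on a circle cut into $p$ equal arcs, so that $d=2$. Under the uniform measure $\kappa=2/p$, which is optimal. But for $n\gg\sqrt p$, two samples share an arc with high probability. Their four unknowns then enter the weights through only two numbers. The sharp law therefore fails for general ReLU features.
\end{remark}

\section{Random features and trained networks}

\subsection{Random features}

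In the model of \cite{ibtm}, the capacity reduces to the parameter count.

\begin{proposition}\label{prop:rf}
Let $\X$ be a sphere centered at the origin of $\R^d$, with $d\ge2$, and let $\varphi(x)=\phi(Vx)$. Suppose that $\phi$ is analytic and not a polynomial, that $V$ has a density, and that $p\ge d(d+1)/2$. Almost surely, Assumption \ref{ass:feat} holds, $\varphi$ is not additive, and $\lfloor p/d\rfloor\le n_*\le p/d$.
\end{proposition}

\subsection{Networks with all layers trained}

Since Theorem \ref{thm:law} allows arbitrary features, it extends to features learned from the training set itself.

\begin{corollary}\label{cor:trained}
Let $f:\X\times\R^p\to\R$ be analytic, let $\lambda>0$, and let $(\theta_0,X,Y)$ have a density. Almost surely, the following holds at every stationary point $\theta^*$ of
\[
\sum_{i=1}^n\big(f(x_i,\theta)-y_i\big)^2+\lambda\|\theta-\theta_0\|^2 .
\]
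If $\varphi=\nabla_\theta f(\cdot,\theta^*)$ is non-zero, not additive, and has capacity at least $n+2d$, then the conclusion of Theorem \ref{thm:law}(a) holds with $\theta^*-\theta_0$ in place of $\theta^*$ in \eqref{eq:loss}.
\end{corollary}

The conditions on $\varphi$ involve only the released network. Both results, along with Proposition \ref{prop:add}, are proved in Appendix \ref{app:rest}.

\section{Conclusions}

For analytic features, exact reconstruction is governed by the single number \eqref{eq:cap}. It equals $p/d$ when there is no bottleneck, and it is always the inverse of the optimal sensitivity. The laws of robustness and of reconstruction share a threshold because both depend on the dimension of $T_{x_1}+\dots+T_{x_n}$. This dimension counts the values and gradients that a model can control at the data. It also counts the directions of the data that the weights record.

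Three questions remain open. The first is which quantitative conditions on $\varphi$ give reconstruction at practical precision. The second is whether an approximate form of the law holds for all ReLU features. The third is what happens inside the window $n_*-2d<n\le n_*$. This matters when $n\ll d$, as in many of the experiments of \cite{ibtm}.

\begin{thebibliography}{99}\small
\bibitem{adlandsvik} B. \AA dlandsvik. Varieties with an extremal number of degenerate higher secant varieties. \emph{J. Reine Angew. Math.} 392, 1988.
\bibitem{bbc} E. Ballico, A. Bernardi, L. Chiantini. On the dimension of contact loci and the identifiability of tensors. arXiv:1706.02746.
\bibitem{barzilai} D. Barzilai et al. Querying kernel methods suffices for reconstructing their training data. Preprint, 2025.
\bibitem{bcct} J. Bennett, A. Carbery, M. Christ, T. Tao. The Brascamp--Lieb inequalities: finiteness, structure and extremals. \emph{Geom. Funct. Anal.} 17, 2008.
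\bibitem{bc} A. T. Blomenhofer, A. Casarotti. Nondefectivity of invariant secant varieties. arXiv:2312.12335.
\bibitem{bkm} S. Bombari, S. Kiyani, M. Mondelli. Beyond the universal law of robustness: sharper laws for random features and neural tangent kernels. \emph{ICML}, 2023.
\bibitem{bln} S. Bubeck, Y. Li, D. Nagaraj. A law of robustness for two-layers neural networks. \emph{COLT}, 2021.
\bibitem{bs} S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. \emph{NeurIPS}, 2021.
\bibitem{cm} A. Casarotti, M. Mella. From non defectivity to identifiability. arXiv:1911.00780.
\bibitem{federer} H. Federer. \emph{Geometric Measure Theory}. Springer, 1969.
\bibitem{forster} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. Syst. Sci.} 65, 2002.
\bibitem{haim} N. Haim, G. Vardi, G. Yehudai, O. Shamir, M. Irani. Reconstructing training data from trained neural networks. \emph{NeurIPS}, 2022.
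\bibitem{ibtm} L. Iurada, S. Bombari, T. Tommasi, M. Mondelli. A law of data reconstruction for random features (and beyond). arXiv:2509.22214.
\bibitem{loo} N. Loo, R. Hasani, M. Lechner, A. Amini, D. Rus. Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. \emph{ICLR}, 2024.
\bibitem{mm} A. Massarenti, M. Mella. Bronowski's conjecture and the identifiability of projective varieties. arXiv:2210.13524.
\bibitem{pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 1986.
\bibitem{shen} Y. Shen, Z. Wang, J. Qian, Q. Lei. Data reconstruction: identifiability and optimization with sample splitting. arXiv:2602.08723.
\bibitem{tc} E. Tansley, C. Cartis. The role of weight decay in training data reconstruction from feature-learning networks. arXiv:2612.09583.
\bibitem{tmmc} E. Tansley, R. Makhlouf, E. Massart, C. Cartis. Efficient techniques for data reconstruction, with finite-width recovery guarantees. arXiv:2605.06519.
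\bibitem{terracini} A. Terracini. Sulle $V_k$ per cui la variet\`a degli $S_h$ $(h+1)$-seganti ha dimensione minore dell'ordinario. \emph{Rend. Circ. Mat. Palermo} 31, 1911.
\bibitem{torp} R. Torp, S. K. Smith, A. Breuer. Reducing information dependency does not cause training data privacy. Adversarially non-robust features do. arXiv:2607.12354.
\bibitem{tyler} D. E. Tyler. A distribution-free M-estimator of multivariate scatter. \emph{Ann. Statist.} 15, 1987.
\end{thebibliography}

\appendix

\section{Notation and preliminaries}

Manifolds are second countable. Besides the constant rank theorem, we use three standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item A non-zero analytic function on a connected manifold vanishes only on a closed null set. Hence an analytic matrix-valued function generically has its maximal rank.
\item For a $C^\infty$ map into $\R^p$, the image of the set where the rank is less than $k$ has zero $k$-dimensional Hausdorff measure \cite[Theorem 3.4.3]{federer}.
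\item A $C^1$ map between manifolds of equal dimension sends null sets to null sets. The preimage of a null set under a submersion is null.
\end{enumerate}

Let $\Z=\R\times\X$, which is connected and has dimension $d$. For $z=(\alpha,x)$ put $g(z)=\alpha\varphi(x)$ and $T_z=\im Dg(z)$. Then $g(z)\in T_z$, and $T_z=T_x$ when $\alpha\ne0$. For a tuple $W=(w_1,\dots,w_m)$ in $\Z$, write $T_W=\sum_kT_{w_k}$. Define
\[
F(Z)=g(z_1)+\dots+g(z_n),\qquad Z\in\Z^n .
\]
By \eqref{eq:theta}, $\theta^*=F(Z)$ with $z_i=(\alpha_i,x_i)$. For $\lambda=0$, the inverse in \eqref{eq:theta} exists generically by Assumption \ref{ass:feat} and (F1). Since $(X,Y)$ is a smooth function of $Z$, (F3) shows that $Z$ has a density. It therefore suffices to prove statements for almost every $Z$.

In local coordinates, define
\[
N_z(W)=\{\xi\in\R^d:\ D^2g(z)[\xi,\eta]\in T_z+T_W\text{ for all }\eta\in\R^d\}.
\]
A change of coordinates alters $D^2g(z)$ only by vectors in $T_z$, so this subspace is intrinsic. Let $J$ be the Jacobian of $g(z)+\sum_kg(w_k)$ in all its variables. The linear map
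\begin{equation}\label{eq:kernel}
(\xi,\zeta_1,\dots,\zeta_d)\mapsto\big(D^2g(z)[\xi,e_k]+J\zeta_k\big)_{k\le d}
\end{equation}
is analytic in $(z,W)$, and its kernel has dimension $\dim N_z(W)+d\dim\ker J$. By (F1), for $|W|=m$ both
\[
a_m=\dim(T_z\cap T_W)\qquad\text{and}\qquad b_m=\dim N_z(W)
\]
are generically constant. These generic values lie in $\{0,\dots,d\}$ and are non-decreasing in $m$.

\section{Proofs of Theorems \ref{thm:law} and \ref{thm:partial}}\label{app:law}

Call $g$ \emph{$n$-regular} if it has the following two properties.
\begin{enumerate}[label=(\Roman*)]
\item For almost every $(z_1,\dots,z_{n+1})$, the sum of the spaces $T_{z_i}$ is direct.
\item For almost every $(z,W)$ with $|W|=n-1$, we have $N_z(W)=N_z(\emptyset)$.
\end{enumerate}

\begin{lemma}\label{lem:stat}
There are an integer $m$ with $n-1\le m<n+2d$ and a subspace $K$ such that
\[
\dim K\le m\,j(K),
\]
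$K\subseteq T_W$ for almost every $W\in\Z^m$, and $P_K^\perp g$ is $n$-regular. For all but at most $2d$ values of $n$, one can take $m=n-1$.
\end{lemma}

\begin{proof}
The sequence $a_m+b_m$ increases at most $2d$ times. Take the least $m\ge n-1$ with $a_m=a_{m+1}$ and $b_m=b_{m+1}$. This gives both claims about $m$.

Let $E(z,W)$ denote either $T_z\cap T_W$ or $N_z(W)$. Replacing one point of a generic $m$-tuple by another generic point does not change $E(z,W)$. Indeed, both spaces are contained in the one for the combined $(m+1)$-tuple, and all three have the same dimension. After $m$ replacements, $E(z,W)=E(z,W')$ for almost every $(z,W,W')$. By Fubini's theorem, for $z$ in a set $G$ of full measure there are subspaces $K_z$ and $N_z$ with
\begin{equation}\label{eq:frozen}
T_z\cap T_W=K_z,\qquad N_z(W)=N_z
\end{equation}
for almost every $W$ of size $m$, and for almost every $W$ of size $m+1$.

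Let $K$ be the span of the $K_z$ for $z\in G$, and let a bar denote application of $P_K^\perp$. Finitely many $K_z$ span $K$, so $K\subseteq T_W$ for almost every $W$ of size at least $m$. For almost every $(z,W)$ with $|W|=m+1$, it follows that
\[
T_z\cap(T_W+K)=K_z\subseteq K,\qquad\text{that is,}\qquad \bar T_z\cap\bar T_W=0 .
\]
By symmetry, the spaces $\bar T_z$ at $m+2$ points are independent almost everywhere. This proves (I) for $\bar g$. If $s$ is the generic dimension of $T_z$, then almost every $W$ of size $m$ gives
\[
\dim K=\dim T_W-\dim\bar T_W\le ms-m\big(s-j(K)\big)=m\,j(K).
\]

For (II), take $z\in G$ and an $(m+1)$-tuple $W^+$ such that the $m+2$ projected spaces are independent and \eqref{eq:frozen} holds for every $m$-subtuple of $W^+$. This is possible for almost every $z$. For $\xi\in N_z$ and any $\eta$,
\begin{equation}\label{eq:own}
D^2\bar g(z)[\xi,\eta]\in\bigcap_{k=1}^{m+1}\big(\bar T_z+\bar T_{W^+\setminus w_k}\big)=\bar T_z .
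\end{equation}
Now let $|W|=n-1$. For almost every $(z,W)$, we can extend $W$ to an $m$-tuple $W'$ satisfying \eqref{eq:frozen} and $K\subseteq T_{W'}$. Suppose that $D^2\bar g(z)[\xi,\cdot]$ takes values in $\bar T_z+\bar T_W$. Then $D^2g(z)[\xi,\cdot]$ takes values in $T_z+T_W+K\subseteq T_z+T_{W'}$. Thus $\xi\in N_z$, and \eqref{eq:own} gives (II) for $\bar g$.
\end{proof}

The next three lemmas concern any non-zero $n$-regular map $g(\alpha,x)=\alpha\psi(x)$ with $\psi$ analytic. Let $s\ge1$ be its generic rank. By (I), the maximal rank of $F$ is $ns$. Let $\Omega$ be the open set of full measure where this rank is attained.

Near a point of $\Omega$, the constant rank theorem gives coordinates $z_i=(t_i,\tilde t_i)$, with $t_i\in\R^s$, in which $g(z_i)=c_i(t_i)$. On a small box, the map
\[
(t_1,\dots,t_n)\mapsto c_1(t_1)+\dots+c_n(t_n)
\]
is an analytic embedding. We call its image, together with this parametrization, a \emph{sheet}. At a point $u$ of a sheet, the tangent space is $T=\bigoplus_iT_i$ with $T_i=\im Dc_i(t_i)$. Let $Q_i:T\to T_i$ be the projectors of this direct sum. They depend analytically on $u$. Since $c_i(t_i)\in T_i$, we have $u\in T$ and $Q_iu=c_i(t_i)$. Fix countably many boxes covering $\Omega$, and consider only their sheets.

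\begin{lemma}\label{lem:sheets}
For almost every $Z$, the fiber of $F$ through $Z$ lies in $\Omega$, and any two sheets containing $F(Z)$ coincide as sets near $F(Z)$.
\end{lemma}

\begin{proof}
By (F2), $F(\Z^n\setminus\Omega)$ has zero $ns$-dimensional measure. Now take two sheets $S,S'$ and a common point. Near this point, $S'$ is the zero set of an analytic map $h$. Let $O$ be a small connected neighborhood of the point in $S$. If $h$ vanishes on $O$, then $O$ is open in $S'$ as well, since the dimensions agree. Otherwise $O\cap S'$ is null in $S$, by (F1).

Countably many such $O$ cover $S\cap S'$. Hence the common points near which $S$ and $S'$ differ have zero $ns$-dimensional measure. Take the union of all these exceptional sets. Since $F$ is a submersion from each box onto its sheet, the preimage of this union is null by (F3).
\end{proof}

\begin{lemma}\label{lem:commute}
Suppose that two sheets, with projectors $Q_i$ and $Q'_j$, coincide as sets near $u_0$. Then $Q_iQ'_j=Q'_jQ_i$ near $u_0$ for all $i,j$. If $Q'_jQ_iu_0\notin\{0,Q_iu_0\}$ for some $i,j$, then $\psi$ is additive.
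\end{lemma}

\begin{proof}
Work on a common neighborhood $O$ of $u_0$ that is a box in the coordinates $t$ of the first sheet. Call an analytic map $v:O\to\R^p$ \emph{flat} if, at every point, $v\in T$ and $Dv$ maps $T$ into $T$. We claim that
\begin{equation}\label{eq:parallel}
v\text{ flat}\quad\Longrightarrow\quad Q_iv\text{ flat and }D(Q_iv)=Q_i\,Dv .
\end{equation}
Write $v=\sum_lDc_l(t_l)\,\xi_l(t)$ with analytic $\xi_l$. For a direction $\eta$ in the $k$-th block of coordinates,
\begin{align*}
\partial_\eta v&=D^2c_k[\xi_k,\eta]+\textstyle\sum_lDc_l\,\partial_\eta\xi_l,\\
\partial_\eta(Q_iv)&=\mathbf 1_{i=k}\,D^2c_k[\xi_k,\eta]+Dc_i\,\partial_\eta\xi_i .
\end{align*}
Flatness and the first line give $D^2c_k[\xi_k,\eta]\in T$ for every $\eta$. By (II), this vector lies in $T_k$ for a dense set of $t$, and so for all $t$ by continuity. The second line is therefore $Q_i$ applied to the first, which proves \eqref{eq:parallel}. Flatness does not refer to coordinates, so \eqref{eq:parallel} also holds for the $Q'_j$.

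The position field $u\mapsto u$ is flat, and its differential is the identity. For $i\ne k$, three applications of \eqref{eq:parallel} show that
\[
w=Q_iQ'_jQ_k\,u\qquad\text{satisfies}\qquad Dw=Q_iQ'_jQ_k .
\]
This differential vanishes on $T_i$, so $w$ does not depend on $t_i$. Yet $w\in\im Dc_i(t_i)$ for every $t_i$. By (I), two of these spaces intersect trivially. Hence $w\equiv0$, and so $Q_iQ'_jQ_k=0$ whenever $i\ne k$. This says that $Q'_j$ commutes with every $Q_i$.

For the last claim, put $g_1=Q'_jQ_iu$ and $g_2=(I-Q'_j)Q_iu$. Both are non-zero near $u_0$, and their sum is $c_i(t_i)$. By \eqref{eq:parallel}, their differentials are $Q'_jQ_i$ and $(I-Q'_j)Q_i$. They therefore depend only on $t_i$, and we may view them as functions of $z_i$. The images of these differentials are $Q'_jT_i$ and $(I-Q'_j)T_i$. These contain $g_1$ and $g_2$ respectively, and by commutation they are complementary subspaces of $T_i$. This is Definition \ref{def:add}.
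\end{proof}

\begin{lemma}\label{lem:pieces}
For almost every $Z$, the point $u=F(Z)$ determines at most $dn$ linearly independent vectors with the following property. For every $Z'$ with $F(Z')=u$, the vectors $g(z'_j)$ are the group sums of a splitting of this list into $n$ groups. If $\psi$ is not additive, the list is $g(z_1),\dots,g(z_n)$ and each group has one element.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:sheets}, every solution $Z'$ gives a decomposition $T=\bigoplus_jT_{z'_j}$ of the same space $T$, of dimension $ns\le nd$. By Lemma \ref{lem:commute}, all projectors of all these decompositions commute. Split $T$ into their joint eigenspaces, and list the non-zero components of $u$ in this splitting. For each solution, every joint eigenspace lies in exactly one $T_{z'_j}$. Since $g(z'_j)=Q'_ju$, the first claim follows.

Suppose that a group of some solution contains two listed vectors. They lie in different joint eigenspaces, so a projector of another solution keeps one and annihilates the other. Lemma \ref{lem:commute} then shows that $\psi$ is additive. If $\psi$ is not additive, every group of every solution therefore has at most one element. For almost every $Z$, all $g(z_i)$ are non-zero. The list then consists of exactly these $n$ vectors, and no group can be empty.
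\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:partial}]
Take $K$ from Lemma \ref{lem:stat}. Then $\dim K\le md\le d(n+2d)$. If $\psi\equiv0$, take the empty list. Otherwise, apply $P_K^\perp$ to the identity $\sum_i\alpha_i\varphi(x_i)=\sum_j\hat\alpha_j\varphi(\hat x_j)$ and use Lemma \ref{lem:pieces} for $P_K^\perp g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
(a) In Lemma \ref{lem:stat} we have $m<n+2d\le n_*$. If $j(K)\ge1$, then $n_*\le\dim K/j(K)\le m$, a contradiction. So $j(K)=0$, and $\dim K\le m\,j(K)$ gives $K=0$. Thus $g$ itself is $n$-regular. For every global minimizer, Lemma \ref{lem:pieces} now gives a permutation $\pi$ with
\[
\hat\alpha_{\pi(i)}\varphi(\hat x_{\pi(i)})=\alpha_i\varphi(x_i)\ne0\qquad\text{for all }i.
\]

(b) Choose $K$ with $n\,j(K)>\dim K$. Generically the spaces $K\cap T_{z_i}$ are dependent, so $a_{n-1}\ge1$. Write $W=(z_2,\dots,z_n)$. We claim that, generically,
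\begin{equation}\label{eq:moves}
T_{z_1}\cap T_W\not\subseteq\R\,\varphi(x_1).
\end{equation}
If $\varphi(x_1)\notin T_W$ generically, this follows from $a_{n-1}\ge1$. Otherwise, by (F1), $\varphi(x_1)\in T_W$ generically. Fubini's theorem and Assumption \ref{ass:feat} then give $T_W=\R^p$ for generic $W$. In this case the left side of \eqref{eq:moves} is $T_{z_1}$. Its generic dimension is at least two, since otherwise $\varphi$ would lie on a fixed line on an open set, and hence everywhere. This proves the claim.

Let $q(Z)$ be the line $\R\varphi(x_1)$, viewed as a point of projective space. The map $Dg(z_1)$ sends the first components of $\ker DF(Z)$ onto $T_{z_1}\cap T_W$. So \eqref{eq:moves} says that $Dq$ does not vanish on $\ker DF$.

Near a generic $Z$, choose coordinates $(t,\tilde t)$ in which $F$ is an immersion in $t$ and does not depend on $\tilde t$. Then $\partial_{\tilde t}\,q\ne0$. For fixed $t$, the estimate $\hat x(F)$ is fixed, while $q$ takes any given value only on a null set of $\tilde t$. By Fubini's theorem and a countable cover, the event $\hat x(\theta^*)\sim x_1$ has probability zero. The same argument applies to each $x_i$.
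\end{proof}

\section{Proof of Theorem \ref{thm:sens}}\label{app:sens}

For any subspace $K$,
\[
j(K)\le\E\tr(P_KP_{T_x})\le\kappa(\varphi)\dim K .
\]
Hence $\kappa(\varphi)\ge1/n_*$. The capacity is unchanged by $\varphi\mapsto A\varphi$, so $\inf_A\kappa(A\varphi)\ge1/n_*$.

Conversely, fix $\tau>1/n_*$. Let $s$ be the generic dimension of $T_x$, and let $B_x\in\R^{p\times s}$ be an orthonormal basis of $T_x$. On positive definite matrices define
\[
G(M)=\E\log\det(B_x^\top MB_x)-\tau\log\det M+\tr M .
\]
The integrand and its derivatives are bounded uniformly in $x$ on compact sets of $M$. A minimizer therefore satisfies
\[
\E\,B_x(B_x^\top MB_x)^{-1}B_x^\top=\tau M^{-1}-I .
\]
Multiplying on both sides by $A=M^{1/2}$ gives $\E P_{AT_x}=\tau I-M$, so $\kappa(A\varphi)\le\tau$. It remains to show that a minimizer exists.

Take a sequence of matrices $M$ that leaves every compact set. We show that $G\to\infty$ along a subsequence. Write $M=O\operatorname{diag}(\nu_1,\dots,\nu_p)O^\top$ with $O$ orthogonal and $\nu_1\le\dots\le\nu_p$, and pass to a subsequence with $O\to O_\infty$. Let $K_k$ be the span of the first $k$ columns of $O_\infty$, and set
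\[
\mathcal I=\{k:\ j(K_k)>j(K_{k-1})\},\qquad h_k=\max(0,-\log\nu_k),\qquad h_{p+1}=0 .
\]
Then $|\mathcal I|=s$. For almost every $x$, the minor of $O_\infty^\top B_x$ with rows $\mathcal I$ is non-zero, because $\mathcal I$ lists the pivots of an echelon basis of $T_x$.

Fix $\delta>0$ with $\delta s<\tau-1/n_*$. There is $c\in(0,1)$ such that, far enough along the sequence, the same minor of $O^\top B_x$ has modulus at least $c$ with probability at least $1-\delta$. On this event, the Cauchy--Binet formula gives $\det(B_x^\top MB_x)\ge c^2\prod_{k\in\mathcal I}\nu_k$. Off this event, the determinant is still at least $\nu_1^s$. Also $\nu_k-\tau\log\nu_k\ge\tau h_k+\nu_k/2-O(1)$. Together these give
\[
G(M)\ge\sum_k(\tau-\mathbf 1_{k\in\mathcal I})h_k-\delta s\,h_1+\tfrac12\tr M-O(1).
\]
Since $j(K_k)\le k/n_*$ and $h_k$ is non-increasing, summation by parts yields
\[
\sum_k(\tau-\mathbf 1_{k\in\mathcal I})h_k=\sum_k\big(\tau k-j(K_k)\big)(h_k-h_{k+1})\ge(\tau-1/n_*)\,h_1 .
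\]
As $h_1+\tr M\to\infty$, we get $G\to\infty$. The sublevel sets of $G$ are thus compact, and a minimizer exists. \qed

\section{Proof of Theorem \ref{thm:robust}}\label{app:robust}

Let $\gamma_i:[0,1]\to\X$ be the shortest geodesic from $x_i^-$ to $x_i^+$, at constant speed. Then
\[
N\ell\rho_N\le\int_0^1\E\sup_{f\in\mathcal F}\sum_{i=1}^N\big\langle\nabla f(\gamma_i(t)),\dot\gamma_i(t)\big\rangle\,dt ,
\]
where gradients are taken along the sphere. Fix $t$ and condition on the points $\gamma_i(t)$. The velocities $\dot\gamma_i(t)$ remain independent. By orthogonal invariance, each is centered, with covariance $\frac{\ell^2}{d-1}I$ on its tangent space.

The stacked gradient $(\nabla f(\gamma_i(t),\theta))_{i\le N}$ is linear in $\theta$, and it vanishes when $\theta$ is orthogonal to $\sum_iT_{\gamma_i(t)}$. Moreover, $\dim P_K^\perp T_x\le r+1$ for every $x$. The stacked gradient therefore lies in a subspace $U$, determined by the points $\gamma_i(t)$, with
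\[
\dim U\le\dim\sum_iT_{\gamma_i(t)}\le\dim K+N(r+1).
\]
For $f\in\mathcal F$ its norm is at most $\sqrt N$. Writing $\dot\gamma$ for the stacked velocities, the integrand is at most
\[
\sqrt N\,\E\|P_U\dot\gamma\|\le\sqrt N\,\ell\,\sqrt{\frac{\dim K+N(r+1)}{d-1}} .
\]
Hence $\rho_N^2N(d-1)\le\dim K+N(r+1)$. The claim follows from $\dim K\le d(n+2d)$. \qed

\section{Remaining proofs}\label{app:rest}

\begin{proof}[Proof of Proposition \ref{prop:add}]
Let $g=g_1+g_2$ be as in Definition \ref{def:add}, and work near a generic point of that open set. There $g_1$ and $g_2$ have constant ranks, and they map onto manifolds $C_1$ and $C_2$. The pair $(g_1,g_2)$ has rank at least that of $g$, which is $\dim C_1+\dim C_2$. So it is an open map into $C_1\times C_2$.

For $z_1,z_2$ close to this point, both $g_1(z_1)+g_2(z_2)$ and $g_1(z_2)+g_2(z_1)$ are therefore values of $g$. Using them in place of $g(z_1)$ and $g(z_2)$ leaves $F(Z)$ unchanged. If $n\le n_*-2d$, then $g$ satisfies (I). For almost every such $Z$, the new vectors are then proportional to none of the $g(z_i)$. This proves the first claim.

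Near the same point, write $g_b=Dg\,\xi_b$ with analytic vector fields $\xi_1,\xi_2$. Differentiating gives
\[
D^2g[\xi_b,\eta]=Dg_b\,\eta-Dg\,\partial_\eta\xi_b\in T_z .
\]
The fields $\xi_1,\xi_2$ are independent, so additivity implies $b_0\ge2$.

Now take $x$ and $\theta$ as in the second claim, and let $z=(1,x)$. Then $\theta\perp T_z$, and $\theta^\top D^2g(z)$ is the Hessian of $f(\cdot,\theta)$ acting on the input components. Hence $N_z(\emptyset)$ lies in the $\alpha$-axis. Since $Dg(z)$ is injective, (F1) applied to \eqref{eq:kernel} gives $b_0\le\dim N_z(\emptyset)\le1$. So $\varphi$ is not additive.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rf}]
Rescale so that the sphere has radius one. By (F1), up to $p$ linearly independent analytic functions of $v\in\R^d$, evaluated at the rows of $V$, almost surely give independent vectors in $\R^p$.

Fix pairwise non-parallel points $x_1,\dots,x_m$. Suppose that, for some $\beta_i\in\R$ and $\xi_i\perp x_i$,
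\[
\sum_i\big(\beta_i\phi(v^\top x_i)+\phi'(v^\top x_i)\,v^\top\xi_i\big)=0\qquad\text{for all }v .
\]
Choose $k\ge2m$ with $\phi^{(k)}(0)\ne0$. The part of degree $k$ reads $\sum_i(v^\top x_i)^{k-1}v^\top w_i=0$, where $w_i=\beta_ix_i+k\xi_i$. Powers of linear forms span all forms of degree $k$. Hence $\sum_i\nabla q(x_i)^\top w_i=0$ for every such form $q$.

Fix $i$. Let $h$ be a form of degree $k-1$ with a double zero at every $x_l$, $l\ne i$, and with $h(x_i)\ne0$. A product of linear forms will do. Taking $q(x)=(e^\top x)h(x)$, first with $e\perp x_i$ and then with $e=x_i$, gives $w_i=0$. Thus all $\beta_i$ and $\xi_i$ vanish.

With $m=p$, the independence of the functions $\phi(v^\top x_i)$ gives Assumption \ref{ass:feat}. With $m=\lfloor p/d\rfloor$, we find that $m$ generic spaces $T_x$ are independent and have dimension $d$. Then $m\,j(K)\le\dim K$ for every $K$, so $m\le n_*\le p/d$.

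Finally, use the last $d-1$ coordinates as a chart at $e_1$. The derivatives of $\phi(v^\top x)$ of order at most two at this point are
\[
\phi(v_1),\qquad \phi'(v_1)v_a,\qquad \phi''(v_1)v_av_b-\mathbf 1_{a=b}\,v_1\phi'(v_1)\qquad(2\le a\le b\le d).
\]
Comparing degrees in $v_2,\dots,v_d$ shows that these $d(d+1)/2$ functions are independent. Almost surely, the model can therefore take any value, gradient and Hessian at $e_1$. Proposition \ref{prop:add} shows that $\varphi$ is not additive.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:trained}]
Put $g_\theta(\alpha,x)=\alpha\nabla_\theta f(x,\theta)$. Let $\mathcal B$ be the set of pairs $(\theta,Z)$ for which either some $g_\theta(z_i)$ vanishes, or $\sum_ig_\theta(z_i)=\sum_jg_\theta(z'_j)$ for some $Z'$ whose terms are not a permutation of those of $Z$. It is the union of a closed set and the projection of a locally closed set. So it is $\sigma$-compact, and hence Borel.

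Let $\mathcal G$ be the Borel set of those $\theta$ whose section of $\mathcal B$ is null. By Fubini's theorem, $\mathcal B'=\mathcal B\cap(\mathcal G\times\Z^n)$ is null. The proof of Theorem \ref{thm:law}(a) did not use linear independence of the coordinates of $\varphi$. It therefore shows that every $\theta$ meeting the hypotheses of the corollary belongs to $\mathcal G$.

At a stationary point $\theta^*$, set $\alpha_i=(y_i-f(x_i,\theta^*))/\lambda$. Stationarity says that $(\theta_0,X,Y)=H(\theta^*,Z)$, where
\[
H(\theta,Z)=\Big(\theta-\sum_ig_\theta(z_i),\ X,\ \big(f(x_i,\theta)+\lambda\alpha_i\big)_{i\le n}\Big).
\]
This is a smooth map between manifolds of equal dimension, so $H(\mathcal B')$ is null by (F3). Outside this set, every stationary point meeting the hypotheses has $(\theta^*,Z)\notin\mathcal B$. Since $\theta^*-\theta_0=\sum_ig_{\theta^*}(z_i)$, the claim follows.
\end{proof}

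\end{document}
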